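\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\erf}{erf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Probability that a Neural Network with the Xavier Initialization Misses the Global Minimum}
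\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-layer neural network with the Xavier normalization $1/\sqrt N$, trained by stochastic gradient descent, fits its training set in the limit of many hidden units. For finite $N$ it can fail to do so, and we ask how likely this is. Linearization around the initial parameters gives a bound that is exponentially small in $N$, and it cannot give more. We prove bounds of the form $e^{-\gamma N\log N}$. For the sine activation, and for the error function with inputs of equal norm, they cover every way of failing. For an arbitrary bounded continuous activation smoothed at a generic scale, with inputs of equal norm, they cover every failure in which the weights stay in a fixed ball. This restriction disappears for periodic activations and rational inputs. We construct traps which show that the order $N\log N$ is attained. Genericity is needed: for the activation $1-\cos$ the failure probability can be only exponentially small. The proof follows the contraction of volume in parameter space during training, and controls it by a Bertini-type inequality along the heat flow of the activation.
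\end{abstract}

\section{Introduction}

The model studied in this paper is the single-layer network
\[
g^N(x;\theta)=\frac1{\sqrt N}\sum_{i=1}^N C^i\sigma(W^i\cdot x),
\]
with $C^i\in\R$, $W^i,x\in\R^d$ and $\theta=(C,W)\in\R^{N(1+d)}$. As in \cite{SS}, we call the factor $1/\sqrt N$ the Xavier normalization, after \cite{Xavier}. For a dataset $(x_a,y_a)_{a=1}^M$ we write $g_a(\theta)=g^N(x_a;\theta)$ and take as objective
\[
\cL(\theta)=\frac1M\sum_{a=1}^M\cL_a(\theta),\qquad \cL_a(\theta)=\frac12\big(y_a-g_a(\theta)\big)^2 .
\]
Training is by stochastic gradient descent with learning rate $\eta=\alpha/N$, where $\alpha>0$. If sample $a_k$ is drawn at step $k$ and $r_k=y_{a_k}-g_{a_k}(\theta_k)$, then
\begin{equation}\label{SGD}
C^i_{k+1}=C^i_k+\frac{\eta}{\sqrt N}\,r_k\,\sigma(W^i_k\cdot x_{a_k}),\qquad
W^i_{k+1}=W^i_k+\frac{\eta}{\sqrt N}\,r_k\,C^i_k\,\sigma'(W^i_k\cdot x_{a_k})\,x_{a_k}.
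\end{equation}

Sirignano and Spiliopoulos \cite{SS} found the limit of \eqref{SGD} after $\lfloor Nt\rfloor$ steps. As $N\to\infty$, the empirical measure of the units stays at its initial value, and the outputs solve a linear ODE whose solution tends to the labels. They contrast this with the finite network, whose objective is not convex and which may end in a local minimum. Our question is how often it does. We run \eqref{SGD} forever at fixed $N$ and estimate the probability that it does not reach a global minimum.

The following hypotheses are in force throughout.

\begin{assumption}\label{A}
\leavevmode
\begin{itemize}
\item The activation $\sigma$ is real analytic and not constant. It is bounded, and so is each of its derivatives.
\item The pairs $(C_0^i,W_0^i)$ are i.i.d., and their law $\mu_0$ has a bounded density. The variable $C_0^i$ is bounded, and $\E e^{\gamma|W_0^i|^2}<\infty$ for some $\gamma>0$.
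\item The inputs are in distinct directions: they are nonzero and no two are parallel.
\item The indices $a_k$ are independent, uniform on $\{1,\dots,M\}$, and independent of $\theta_0$.
\end{itemize}
\end{assumption}

\subsection{Main Results}

We say that training \emph{succeeds} if $\theta_k$ converges to a zero of $\cL$, and that it \emph{fails} otherwise. For a closed set $\Omega\subset\R^d$, let
\[
p_N(\Omega)=\Prob\big[\text{training fails, and }W_k^i\in\Omega\text{ for all }i\le N,\ k\le N^{3/2}\big].
\]
Then $p_N=p_N(\R^d)$ is the probability of failure. We write $B_R$ for the closed ball of radius $R$ about the origin. The dataset, $\sigma$, $\mu_0$, $\alpha$ and $\Omega$ are fixed. The letters $K$ and $\gamma$ denote positive constants which may depend on them, but not on $N$, and which may change between occurrences. All estimates are asserted for $N$ sufficiently large.

Linearizing the network at a centered initialization gives $p_N\le e^{-\gamma N}$; see Theorem \ref{T:exp}. This is the limit of that method. With probability at least $e^{-KN}$, all units start in one small ball on which $c\,\sigma(w\cdot x_1)$ stays away from zero. The output $g_1(\theta_0)$ is then of order $\sqrt N$, and the data can only be fitted if the units move a root-mean-square distance of order one. A better bound therefore requires a proof of global convergence on events where the limit of \cite{SS} does not describe the training. Our findings are these.
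\begin{itemize}
\item For a generic activation, being trapped in a bounded region has probability at most $e^{-\gamma N\log N}$. For generic periodic activations, and for several explicit ones, the same bound holds for $p_N$ itself.
\item The order $N\log N$ cannot be improved, because stochastic gradient descent can stay in a trap forever.
\item There are exceptional activations for which $p_N$ is only exponentially small. Adding a constant to the activation can move it from one class to the other.
\end{itemize}

To say what generic means, let $\sigma_0$ be any bounded, continuous, non-constant function, and put
\[
\sigma_s(t)=\E\,\sigma_0\big(t+\sqrt{2s}\,\xi\big),\qquad \xi\sim\mathcal N(0,1),\quad s>0.
\]
Each $\sigma_s$ satisfies Assumption \ref{A}, and $\sigma_s\to\sigma_0$ locally uniformly as $s\to0$.

\begin{theorem}\label{T:generic}
Suppose that the inputs have equal norms. There is a countable set $S\subset(0,\infty)$, depending only on $\sigma_0$ and the inputs, such that the following hold for $\sigma=\sigma_s$ whenever $s\notin S$.
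\begin{enumerate}
\item[(a)] For every $R>0$ there is $\gamma>0$ such that $p_N(B_R)\le e^{-\gamma N\log N}$.
\item[(b)] If $\sigma_0$ is periodic and the inputs have rational coordinates, then $p_N\le e^{-\gamma N\log N}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections \ref{S:evolution}--\ref{S:upper}.
\end{proof}

Part (b) applies, for example, to any Boolean inputs with a bias coordinate, that is, to any subset of $\{1\}\times\{-1,1\}^{d-1}$. For some familiar activations neither genericity nor a bound on the weights is needed.

\begin{theorem}\label{T:explicit}
We have $p_N\le e^{-\gamma N\log N}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The activation is $\sin$ or $\cos$.
\item[(b)] The activation is $\erf$, the Gaussian distribution function, or $e^{-t^2/2}$, and the inputs have equal norms.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections \ref{S:evolution}--\ref{S:upper}.
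\end{proof}

The next result gives a lower bound of the same order.

\begin{theorem}\label{T:lower}
Let $w^*$ satisfy $\sigma'(w^*\cdot x_a)=0$ for all $a$, and suppose that the numbers $\phi_a=\sigma(w^*\cdot x_a)$ are not all zero. Put $b^*=\sum_ay_a\phi_a/\sum_a\phi_a^2$ and
\[
Q=-\frac{b^*}{M}\sum_{a=1}^M(y_a-b^*\phi_a)\,\sigma''(w^*\cdot x_a)\,x_ax_a^\top .
\]
If $Q$ is positive definite and the density of $\mu_0$ is bounded away from zero near $(0,w^*)$, then
\[
p_N\ \ge\ p_N(B_{|w^*|+1})\ \ge\ e^{-KN\log N}.
\]
\end{theorem}
\begin{proof}
See Section \ref{S:trap}.
\end{proof}

For $\sigma=\cos$ and $w^*=0$ we have $Q=\frac{\bar y}{M}\sum_a(y_a-\bar y)x_ax_a^\top$, where $\bar y$ is the mean label. This is positive definite on an open set of datasets, which contains the one with inputs $(1,0),(0,1),(\frac13,\frac13)$ and labels $2,2,-1$. For $\sigma_s=2+e^{-s}\cos$, which comes from $\sigma_0=2+\cos$, one can take inputs $(1,0),(0,1)$, labels $1,0$ and $w^*=(0,\pi)$. In these examples, with $\mu_0$ as in Theorem \ref{T:lower} and $s\notin S$,
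\[
p_N=e^{-\Theta(N\log N)}.
\]
Thus the width beyond which the failure probability is below $\delta$ has exact order $\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$.

\begin{theorem}\label{T:exp}
\leavevmode
\begin{enumerate}
\item[(a)] If $\E[C_0^i\,|\,W_0^i]=0$, then $p_N\le e^{-\gamma N}$.
\item[(b)] If $\sigma=1-\cos$, all labels are negative, and the density of $\mu_0$ is positive near the origin, then $p_N\ge p_N(B_1)\ge e^{-KN}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{S:exp}.
\end{proof}

Part (a) is standard and is included for comparison. Since $1-\cos=\sigma_1$ when $\sigma_0=1-e\cos$, part (b) shows that the set $S$ in Theorem \ref{T:generic} can be nonempty.

Theorems \ref{T:generic} and \ref{T:explicit} do not require a centered initialization. As a consequence, every bounded starting point becomes a good one after a vanishing perturbation, even a point at which all the units coincide.

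\begin{corollary}\label{C:smoothed}
Let the activation and inputs be as in Theorem \ref{T:generic}(b) or Theorem \ref{T:explicit}, and let $R>0$. There is $\gamma>0$ such that, for all large $N$ and every $\bar\theta\in[-R,R]^{N(1+d)}$, training started from a uniform point of $\bar\theta+[-N^{-\gamma},N^{-\gamma}]^{N(1+d)}$ fails with probability at most $N^{-\gamma N}$.
\end{corollary}
\begin{proof}
Let $\mu_0$ be uniform on $[-R-1,R+1]^{1+d}$, so that $p_N\le N^{-\gamma_0N}$ for some $\gamma_0>0$. The law of the perturbed point has density at most $((R+1)N^\gamma)^{N(1+d)}$ with respect to $\mu_0^{\otimes N}$. Take $\gamma=\gamma_0/(d+3)$.
\end{proof}

\begin{remark}
Several questions are left open. Theorem \ref{T:generic}(a) covers arbitrarily slight smoothings of $\tanh$ and of the logistic function, but not these two functions themselves. It does not bound failures in which a weight leaves $B_R$. We do not determine the constant in front of $N\log N$, nor how the constants depend on $M$ and $d$. Theorem \ref{T:lower} does not apply to $\erf$, for which $p_N$ may be smaller still.
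\end{remark}

\subsection{Literature Review}

The linear limit of wide networks was obtained in \cite{NTK} for gradient flow and in \cite{SS} for the algorithm \eqref{SGD}. The underlying mechanism is isolated in \cite{Lazy}. At finite width, \cite{Du} proves global convergence with probability $1-\delta$ at a width polynomial in $1/\delta$, and \cite{SongYang} reduces this to a power of $\log(1/\delta)$. See also \cite{OS} and \cite{Razborov}; the latter notes that the error probability in such arguments can be made exponentially small. These papers control the tangent kernel by comparison with its initial value. Their main concern is the dependence of the width on $M$, which we do not track. Lemma \ref{L:basin} below is a version of their argument. We know of no earlier bound that is smaller than exponential in $N$ for a nonlinear network of this kind with independent units and linearly dependent inputs.

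Outside the linear regime, \cite{ChizatBach} and \cite{Petit} show that mean-field gradient flows can only converge to global minimizers, and \cite{Mei} and \cite{Tsipory} obtain guarantees for dynamics with added noise. In \cite{Wang}, stationary points outside a null set are shown to be global minima, but the iterates may still approach that null set. The probability of such an approach is what we have to estimate. We assume no convergence and add no noise.

Suboptimal local minima exist at every width \cite{Ding}. The matrix $Q$ in Theorem \ref{T:lower} is the one that governs the splitting of a unit in the work of Fukumizu and Amari \cite{FA}. What we add is that the sampling noise, which does not vanish in the trap, need never dislodge the network, and a lower bound on the volume of the trap. Theorem \ref{T:exp}(b) is an analytic counterpart of the dying units of \cite{Lu}.

Three ideas in the proof have a history. The change of density along gradient descent is computed from the Hessian of the loss in \cite{Clerico}, for the purpose of generalization bounds. The Laplacian of the loss is used in \cite{Panigrahy} to exclude local minima for specially designed activations, in the manner of Earnshaw's theorem. Lemma \ref{L:bertini} is a real form, for signed measures, of Teissier's idealistic Bertini theorem \cite{Teissier}, and is related to Verdier's regularity condition \cite{Verdier}. Its use along the heat flow of the activation appears to be new.

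\subsection{Organization of Paper}

Section \ref{S:evolution} shows that a run whose loss has become a small multiple of $N$ can only fail if its feature matrix is nearly singular. Section \ref{S:path} bounds the distance travelled before that time. Section \ref{S:volume} shows that nearly singular parameters have very small volume and that, under a condition on the activation, training does not contract volume enough to make them likely. Section \ref{S:upper} verifies the condition and completes the proofs of Theorems \ref{T:generic} and \ref{T:explicit}. Theorems \ref{T:lower} and \ref{T:exp} are proven in Section \ref{S:lower}.

\section{Evolution of the Loss}\label{S:evolution}

Let $n_0=\lfloor N^{3/2}\rfloor$ and $L_k=\cL(\theta_k)$. We write $\E_k$ for expectation given $\theta_0,a_0,\dots,a_{k-1}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. For $z\in\R^M$ define
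\[
\Phi(w)=\big(\sigma(w\cdot x_a)\big)_{a=1}^M,\qquad F_z(w)=z\cdot\Phi(w),\qquad \lambda(\theta)=\min_{|z|=1}\frac1N\sum_{i=1}^NF_z(W^i)^2 .
\]
If $\mathbf r=y-g(\theta)\in\R^M$ is the vector of residuals, then
\begin{equation}\label{grad}
\partial_{C^i}\cL=-\frac{F_{\mathbf r}(W^i)}{M\sqrt N},\qquad \nabla_{W^i}\cL=-\frac{C^i\,\nabla F_{\mathbf r}(W^i)}{M\sqrt N}.
\end{equation}
From \eqref{grad}, and because $\Phi$ is bounded and Lipschitz,
\begin{equation}\label{lambda}
|\nabla\cL|^2\ge\frac2M\lambda\,\cL,\qquad \lambda\le K,\qquad \big|\sqrt{\lambda(\theta)}-\sqrt{\lambda(\theta')}\big|\le K\frac{|\theta-\theta'|}{\sqrt N}.
\end{equation}

\subsection{A Priori Bounds}

The first estimate holds for every sequence of samples.

\begin{lemma}\label{L:energy}
There is a constant $K_0$ such that, for all $n\le n_0$,
\[
|C_n|^2+\frac\eta2\sum_{k<n}r_k^2\le K_0^2N .
\]
\end{lemma}
\begin{proof}
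We have $C\cdot\nabla_Cg_a=g_a$ and $|\nabla_Cg_a|\le\sup|\sigma|$. Hence, for large $N$,
\[
|C_{k+1}|^2\le|C_k|^2+2\eta r_k(y_{a_k}-r_k)+K\eta^2r_k^2\le|C_k|^2+\eta y_{a_k}^2-\frac\eta2r_k^2 .
\]
Sum over $k<n$, and use $|C_0|^2\le KN$ and $\eta n_0\le\alpha\sqrt N$.
\end{proof}

Up to step $n_0$ the parameters therefore lie in the open convex set $\cU=\{\theta:|C|<(K_0+1)\sqrt N\}$. The Hessian of $g_a$ is block diagonal, and its $i$-th block has norm at most $K(1+|C^i|)/\sqrt N$. On $\cU$ we thus have
\begin{equation}\label{gbounds}
|g_a|+|\Delta g_a|\le K\sqrt N,\qquad |\nabla g_a|+\|\nabla^2g_a\|_F\le K,
\end{equation}
and consequently
\begin{equation}\label{Lbounds}
\cL\le KN,\qquad |\nabla\cL_a|\le K\sqrt{\cL},\qquad \|\nabla^2\cL_a\|_F\le K\sqrt N .
\end{equation}

\subsection{Descent and Local Convergence}

Put $q_k=|\nabla\cL(\theta_k)|^2/L_k$ if $\theta_k\in\cU$ and $L_k>0$, and $q_k=0$ otherwise. By \eqref{Lbounds}, $q_k\le K$. Any prescribed sequence of $uN$ samples has probability $M^{-uN}$, so at the scale $N\log N$ long atypical stretches of samples cannot be ignored. The parameter $u\ge1$ below accounts for them. No constant depends on $u$.

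\begin{lemma}\label{L:descent}
There is an event $\cE_1$ with $\Prob[\cE_1^c]\le(n_0+1)e^{-\gamma uN}$ on which the following holds. Whenever $m\le n_0$, $n\ge m$ and $\theta_m,\dots,\theta_n\in\cU$,
\begin{equation}\label{descent}
L_n\le L_m\exp\Big(u-\frac\eta2\sum_{k=m}^{n-1}q_k+K(n-m)N^{-3/2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $X_k=\nabla\cL(\theta_k)\cdot\nabla\cL_{a_k}(\theta_k)/L_k$ if $\theta_k\in\cU$ and $L_k>0$, and $X_k=0$ otherwise. If $\theta_k,\theta_{k+1}\in\cU$, Taylor's formula and \eqref{Lbounds} give
\[
L_{k+1}\le L_k\big(1-\eta X_k+KN^{-3/2}\big)\le L_k\exp\big(-\eta X_k+KN^{-3/2}\big).
\]
Moreover $\E_kX_k=q_k$ and $|X_k|\le K'\sqrt{q_k}$ for a constant $K'$. With $t=1/K'^2$, Hoeffding's lemma gives $\E_ke^{t(q_k-X_k)}\le e^{tq_k/2}$. So for each $m$ the process $\exp\big(t\sum_{k=m}^{n-1}(q_k/2-X_k)\big)$, $n\ge m$, is a nonnegative supermartingale. By the maximal inequality, the probability that $\eta\sum_{k=m}^{n-1}(q_k/2-X_k)>u$ for some $n$ is at most $e^{-tu/\eta}$. A union bound over $m\le n_0$ finishes the proof.
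\end{proof}

\begin{lemma}\label{L:basin}
There is $\gamma_*>0$ with the following property. On $\cE_1$, training succeeds if there are $m\le n_0$ and $\bar\lambda\ge N^{-1/4}$ such that
\[
\lambda(\theta_m)\ge\bar\lambda\qquad\text{and}\qquad e^uL_m\le\gamma_*\bar\lambda^3N .
\]
\end{lemma}
\begin{proof}
If some $L_k$ vanishes, the iterates are constant from then on, so suppose that none does. By \eqref{lambda} and Lemma \ref{L:energy}, there is $\gamma_1>0$ such that the ball of radius $\gamma_1(\bar\lambda N)^{1/2}$ about $\theta_m$ lies in $\cU$, and $\lambda\ge\bar\lambda/2$ on it. Suppose that $\theta_m,\dots,\theta_n$ lie in this ball. Then $q_k\ge\bar\lambda/M$ for $m\le k\le n$. Since $\eta\bar\lambda\ge\alpha N^{-5/4}$, the bound \eqref{descent} yields
\[
L_k\le e^uL_m\exp\Big(-\frac{\eta\bar\lambda(k-m)}{4M}\Big),\qquad m\le k\le n .
\]
Therefore
\[
\sum_{k=m}^n|\theta_{k+1}-\theta_k|\le K\eta\sum_{k=m}^n\sqrt{L_k}\le\frac{K\sqrt{e^uL_m}}{\bar\lambda}\le K(\gamma_*\bar\lambda N)^{1/2}.
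\]
For small $\gamma_*$ this puts $\theta_{n+1}$ in the ball. By induction both displays hold for all $n$. So $\theta_k$ converges and $L_k\to0$.
\end{proof}

\section{Length of the Training Path}\label{S:path}

Fix $\eps\in(0,1/8]$ and set
\[
J=\lceil1/\eps\rceil,\qquad \ell_j=\tfrac14\eps^{J-j}\log N\quad(0\le j\le J),\qquad u=\ell_0,\qquad \tau_j=\min\{k:L_k\le Ne^{-\ell_j}\}.
\]
In Sections \ref{S:path} and \ref{S:volume}, the constants in the lemmas do not depend on $\eps$, while $N$ is large depending on $\eps$. In particular
\begin{equation}\label{levels}
1\le u\le\ell_{j-1}=\eps\ell_j\qquad(1\le j\le J).
\end{equation}

\subsection{Removing the Sampling Noise}

Let $\mathcal I=\{k<n_0:L_k\le N/u\}$, and define
\[
Z_k=r_k\big(\nabla g_{a_k}(\theta_k),\ N^{-1/2}\Delta g_{a_k}(\theta_k)\big)\in\R^{N(1+d)}\times\R .
\]
The first component of $\eta Z_k$ is $\theta_{k+1}-\theta_k$. The second will measure the change of volume. By \eqref{gbounds}, $|Z_k|\le K|r_k|\le K\sqrt{L_k}$ for $k\le n_0$.

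We need the dimension-free Bernstein inequality, which follows from \cite[Theorem 3.4]{Pinelis}. If $\xi_k$ are martingale differences in a Hilbert space with $|\xi_k|\le b$ and $\sum_k\E_k|\xi_k|^2\le v$ almost surely, then
\begin{equation}\label{pinelis}
\Prob\Big[\sup_n\Big|\sum_{k<n}\xi_k\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\end{equation}

\begin{lemma}\label{L:noise}
There is an event $\cE_2$ with $\Prob[\cE_2^c]\le3e^{-\gamma uN}$ on which
\begin{gather}
\sum_{k<n_0}\min(L_k/N,1/u)\le KN,\label{occupation}\\
\max_{n\le n_0}\ \eta\,\Big|\sum_{k<n}Z_k-\sum_{k<n,\ k\in\mathcal I}\E_kZ_k\Big|\le K\sqrt{uN}.\label{averaging}
\end{gather}
\end{lemma}
\begin{proof}
Let $Y_k=\min(ur_k^2/N,1)$. The sample with the largest residual is drawn with probability $1/M$, so $\E_kY_k\ge M^{-1}\min(uL_k/N,1)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_{k<n}(\frac12\E_kY_k-Y_k)$ is a supermartingale. Hence, outside an event of probability $e^{-uN}$,
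\[
\frac12\sum_{k<n_0}\E_kY_k\le uN+\frac uN\sum_{k<n_0}r_k^2\le KuN,
\]
where we used Lemma \ref{L:energy}. This proves \eqref{occupation}.

When \eqref{occupation} holds, at most $KuN$ of the indices $k<n_0$ lie outside $\mathcal I$. By the Cauchy--Schwarz inequality and Lemma \ref{L:energy}, they contribute at most $K(\eta uN)^{1/2}(\eta\sum r_k^2)^{1/2}\le K\sqrt{uN}$ to \eqref{averaging}.

For the other indices, put $\xi_k=\eta(Z_k-\E_kZ_k)\mathbf 1_{k\in\mathcal I}$. Replace $\xi_k$ by zero as soon as $\sum_{i\le k}\min(L_i/N,1/u)$ exceeds the right side of \eqref{occupation}. This is decided before $a_k$ is drawn, and changes nothing when \eqref{occupation} holds. Now $|\xi_k|\le K\eta\sqrt{L_k}\,\mathbf 1_{k\in\mathcal I}\le K/\sqrt{uN}$ and $\sum_k\E_k|\xi_k|^2\le K\eta^2N^2\le K$. Apply \eqref{pinelis} with $t=\sqrt{uN}$.
\end{proof}

Let $\cE=\cE_1\cap\cE_2\cap\{|W_0|^2\le uN\}$. By Assumption \ref{A}, $\Prob[|W_0|^2>uN]\le K^Ne^{-\gamma uN}$. Since $u\to\infty$,
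\begin{equation}\label{probE}
\Prob[\cE^c]\le e^{-\gamma uN}.
\end{equation}

\subsection{Choice of a Level}

A direct estimate bounds the distance travelled before $\tau_j$ by $K\sqrt{\ell_jN}$. By choosing among the $J$ levels we gain a factor $\sqrt\eps$.

\begin{lemma}\label{L:path}
There is a constant $K_1\ge1$ such that, on $\cE$, some $j\in\{1,\dots,J\}$ satisfies $\tau_j<n_0$ and
\[
\eta\sum_{k<\tau_j,\ k\in\mathcal I}|\nabla\cL(\theta_k)|\le K\sqrt{\eps\ell_jN},\qquad \max_{k\le\tau_j}|\theta_k|^2\le K_1\eps\ell_jN .
\]
\end{lemma}
\begin{proof}
For $k<\tau_J$ the summand in \eqref{occupation} is at least $N^{-1/4}$. So $\min(\tau_J,n_0)\le KN^{5/4}$, and $\tau_0\le\dots\le\tau_J<n_0$.

If $\tau_j\ge1$, apply \eqref{descent} with $m=0$ and $n=\tau_j-1$. Since $L_0\le KN$, $L_n>Ne^{-\ell_j}$ and $q_n\le K$, we obtain
\begin{equation}\label{sumq}
\eta\sum_{k<\tau_j}q_k\le K\ell_j\qquad(0\le j\le J).
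\end{equation}
This is trivial if $\tau_j=0$. By \eqref{occupation},
\begin{equation}\label{sumL}
\eta\sum_{k\in\mathcal I}L_k\le KN .
\end{equation}
One of the $J$ disjoint intervals $[\tau_{j-1},\tau_j)$ therefore contributes at most $K\eps N$ to \eqref{sumL}. Choose this $j$. Write $|\nabla\cL(\theta_k)|=\sqrt{q_kL_k}$ and apply the Cauchy--Schwarz inequality on $[0,\tau_{j-1})$ and on $[\tau_{j-1},\tau_j)$ separately. With \eqref{sumq} this gives
\[
\eta\sum_{k<\tau_j,\ k\in\mathcal I}|\nabla\cL(\theta_k)|\le K\sqrt{\ell_{j-1}N}+K\sqrt{\ell_j\,\eps N}\le K\sqrt{\eps\ell_jN}.
\]
The first component of $\E_kZ_k$ is $-\nabla\cL(\theta_k)$. The bound on $|\theta_k|$ now follows from \eqref{averaging}, \eqref{levels} and $|\theta_0|^2\le KuN$.
\end{proof}

\section{Volume Estimates}\label{S:volume}

In this section $\Omega\subset\R^d$ is a closed set on which the following condition holds.

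\begin{condition}\label{H}
There are $H<\infty$ and an integer $p\ge M$ with these properties.
\begin{enumerate}
\item[(i)] For every unit vector $z\in\R^M$ and every finitely supported signed measure $\rho$ on $\Omega$,
\[
|\la\Delta F_z,\rho\ra|\le H\Big(|\la\Phi,\rho\ra|+\big\langle\,|F_z|+(1+|w|)|\nabla F_z|\,,\,|\rho|\,\big\rangle\Big).
\]
\item[(ii)] For every $w\in\Omega$ and every $a$, \ $\max_{M\le n\le p}|\sigma^{(n)}(w\cdot x_a)|\ge e^{-H(1+|w|^2)}$.
\end{enumerate}
\end{condition}

Here $\la f,\rho\ra=\int f\,d\rho$. Part (i) is the substantial one. It says that training can contract volume quickly only if the output or the gradient is large.

\subsection{Contraction of Volume}

One step of \eqref{SGD} is the map $T_a(\theta)=\theta-\eta\nabla\cL_a(\theta)$. By \eqref{Lbounds}, $\eta\|\nabla^2\cL_a\|_F\le1/2$ on $\cU$. Since $\cU$ is convex, $T_a$ is injective there. Using $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, and $\Delta\cL_a=|\nabla g_a|^2-(y_a-g_a)\Delta g_a$, we find that on $\cU$
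\begin{equation}\label{onestep}
\log\det DT_a\ge-\eta\Delta\cL_a-\eta^2\|\nabla^2\cL_a\|_F^2\ge\eta\,(y_a-g_a)\Delta g_a-\frac KN .
\end{equation}

\begin{lemma}\label{L:jacobian}
There is a constant $K_2$ with the following property. Suppose that $\cE$ holds and that $W_k^i\in\Omega$ for all $i\le N$ and $k\le n_0$. Then, for the index $j$ of Lemma \ref{L:path},
\[
\sum_{k<\tau_j}\log\det DT_{a_k}(\theta_k)\ge-K_2\eps\ell_jN .
\]
\end{lemma}
\begin{proof}
Let $\theta$ have all $W^i$ in $\Omega$, and put $\rho=\frac1N\sum_iC^i\delta_{W^i}$. Then $g=\sqrt N\la\Phi,\rho\ra$ and $\mathbf r\cdot\Delta g=\sqrt N\la\Delta F_{\mathbf r},\rho\ra$. Condition \ref{H}(i), applied to the direction of $\mathbf r$, and \eqref{grad} give
\begin{align*}
|\mathbf r\cdot\Delta g|&\le H|\mathbf r||g|+HM\sum_{i=1}^N\Big(|C^i|\,|\partial_{C^i}\cL|+(1+|W^i|)\,|\nabla_{W^i}\cL|\Big)\\
&\le K(1+\cL)+K\big(\sqrt N+|\theta|\big)|\nabla\cL| .
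\end{align*}
At $\theta=\theta_k$ we have $\E_k[r_k\Delta g_{a_k}]=\mathbf r\cdot\Delta g/M$. By \eqref{sumL}, Lemma \ref{L:path} and \eqref{levels},
\[
\eta\sum_{k<\tau_j,\ k\in\mathcal I}\big|\E_k[r_k\Delta g_{a_k}(\theta_k)]\big|\le K(\eta n_0+N)+K\sqrt{\eps\ell_jN}\cdot\sqrt{\eps\ell_jN}\le K\eps\ell_jN .
\]
The second component of \eqref{averaging} then shows that $\eta\sum_{k<\tau_j}r_k\Delta g_{a_k}(\theta_k)\ge-K\eps\ell_jN-K\sqrt u\,N$. Sum \eqref{onestep} over $k<\tau_j<n_0$ and use \eqref{levels} again.
\end{proof}

\subsection{Volume of the Degenerate Set}

Distinct directions make the functions $\sigma(w\cdot x_a)$ linearly independent; see \cite{Ito} and \cite{SS}. We need a quantitative form, which comes from the usual device of differentiating away all ridge functions but one. Fix $a$. For $b\ne a$ choose $v_b$ with $v_b\cdot x_b=0$ and $v_b\cdot x_a=1$, and let $v_a=x_a/|x_a|^2$. Then
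\begin{equation}\label{isolate}
\partial_{v_a}^{\,n-M+1}\prod_{b\ne a}\partial_{v_b}\,F_z(w)=z_a\,\sigma^{(n)}(w\cdot x_a),\qquad n\ge M .
\end{equation}
We also use the classical sublevel estimate \cite[Proposition 2.1]{CCW}: if $n\ge1$ and $|f^{(n)}|\ge v>0$ on an interval, then the part of the interval where $|f|\le t$ has length at most $K_n(t/v)^{1/n}$, with $K_n$ depending only on $n$.

\begin{lemma}\label{L:sublevel}
For every unit vector $z$, every $R\ge1$ and every $t\in(0,1]$,
\[
\Leb\{w\in\Omega\cap B_R:|F_z(w)|\le t\}\le e^{KR^2}t^{1/p}.
\]
\end{lemma}
\begin{proof}
Choose $a$ with $|z_a|\ge M^{-1/2}$, and let $w\in\Omega\cap B_R$. By \eqref{isolate}, Condition \ref{H}(ii) and polarization, there are $n\in[M,p]$ and a unit vector $e$ such that $|\partial_e^nF_z(w)|\ge2v$, where $v=e^{-KR^2}$. The derivatives of $F_z$ of order at most $p+1$ are bounded uniformly in $z$. So $|\partial_e^nF_z|\ge v$ on the ball of radius $\gamma v$ about $w$. Applying the sublevel estimate on lines parallel to $e$, we see that $\{|F_z|\le t\}$ meets this ball in a set of measure at most $Kv^{-1}t^{1/p}$. At most $(KR/v)^d$ such balls cover $\Omega\cap B_R$.
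\end{proof}

Define
\[
\cD_j=\big\{\theta:\ |\theta|^2\le K_1\eps\ell_jN,\quad W^i\in\Omega\text{ for all }i,\quad\lambda(\theta)\le e^{-\ell_j/4}\big\}.
\]

\begin{lemma}\label{L:degenerate}
For $1\le j\le J$, \ $\Leb(\cD_j)\le\exp\big((K\eps-\frac1{16p})\ell_jN\big)$.
\end{lemma}
\begin{proof}
Write $\ell=\ell_j$. Take an $e^{-\ell/8}$-net of the unit sphere of $\R^M$ with at most $(3e^{\ell/8})^M\le e^{\eps\ell N}$ points. If $\theta\in\cD_j$, some $z$ in the net satisfies $\frac1N\sum_iF_z(W^i)^2\le K'e^{-\ell/4}$, where $K'$ is a constant. By Markov's inequality, at least $N/2$ of the weights $W^i$ then lie in
\[
A_z=\big\{w\in\Omega:\ |w|^2\le4K_1\eps\ell,\quad F_z(w)^2\le4K'e^{-\ell/4}\big\}.
\]
Lemma \ref{L:sublevel} and \eqref{levels} give $\Leb(A_z)\le\exp(K\eps\ell-\ell/(8p))$. We sum over $z$ and over the at most $2^N$ choices of $\lceil N/2\rceil$ indices, and integrate the remaining variables against a Gaussian weight:
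\[
\Leb(\cD_j)\le e^{K_1\eps\ell N}\int_{\cD_j}e^{-|\theta|^2}d\theta\le e^{(K_1+1)\eps\ell N}\,2^N\pi^{N(1+d)/2}\max_z\Leb(A_z)^{\lceil N/2\rceil}.
\]
Since $\eps\ell\ge1$, this is the stated bound.
\end{proof}

\subsection{Combining the Estimates}

\begin{proposition}\label{P:main}
If Condition \ref{H} holds on $\Omega$, then $p_N(\Omega)\le e^{-\gamma N\log N}$ for some $\gamma>0$.
\end{proposition}
\begin{proof}
Suppose that $\cE$ holds, that training fails, and that $W_k^i\in\Omega$ for all $i\le N$ and $k\le n_0$. Take $j$ from Lemma \ref{L:path}, and put $\bar\lambda=e^{-\ell_j/4}\ge N^{-1/16}$. Since $u\le\ell_j/8$ and $\ell_j\to\infty$,
\[
e^uL_{\tau_j}\le Ne^{-7\ell_j/8}\le\gamma_*\bar\lambda^3N .
\]
As training fails, Lemma \ref{L:basin} forces $\lambda(\theta_{\tau_j})<\bar\lambda$. Hence $\theta_{\tau_j}\in\cD_j$.

Now fix the sequence $(a_k)$, and let $\Psi_n=T_{a_{n-1}}\circ\dots\circ T_{a_0}$. Let $G_{n,j}$ be the set of $\theta_0$ such that
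\[
\Psi_k(\theta_0)\in\cU\text{ for }k<n,\qquad \Psi_n(\theta_0)\in\cD_j,\qquad \det D\Psi_n(\theta_0)\ge e^{-K_2\eps\ell_jN}.
\]
By the first paragraph and Lemma \ref{L:jacobian}, the event considered there implies that $\theta_0\in G_{n,j}$ for some $n<n_0$ and $1\le j\le J$. The map $\Psi_n$ is injective on $G_{n,j}$, so a change of variables gives
\[
\Leb(G_{n,j})\le e^{K_2\eps\ell_jN}\Leb(\cD_j).
\]
The vector $\theta_0$ is independent of $(a_k)$ and has density at most $K^N$. By Lemma \ref{L:degenerate} and \eqref{probE},
\[
p_N(\Omega)\le e^{-\gamma uN}+n_0\sum_{j=1}^J\exp\Big(\big(K\eps-\tfrac1{16p}\big)\ell_jN\Big).
\]
Here $K$ does not depend on $\eps$, so we may fix $\eps$ with $K\eps\le1/(32p)$. Then $u$ and the $\ell_j$ are fixed positive multiples of $\log N$, and the result follows.
\end{proof}

\section{Proof of Theorems \ref{T:generic} and \ref{T:explicit}}\label{S:upper}

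By Proposition \ref{P:main}, it remains to verify Condition \ref{H}.

\subsection{Generic Activations}

The function $\sigma_s(t)$ is real analytic in $(s,t)\in(0,\infty)\times\R$, and $\partial_s\sigma_s=\sigma_s''$. Write $\Phi_s$ and $F_{s,z}=z\cdot\Phi_s$ for the features built from $\sigma_s$. When the inputs have equal norms,
\begin{equation}\label{heat}
\Delta F_{s,z}=|x_1|^2\,\partial_sF_{s,z}.
\end{equation}
Condition \ref{H}(i) thus asks us to bound a derivative in the parameter $s$. We show that this is possible for most $s$.

We use the o-minimal structure $\R_{\mathrm{an}}$. Its definable sets are generated, by Boolean operations and projections, from polynomial inequalities and from graphs of functions on compact boxes that are analytic near the box. The following facts can be found in \cite{vdDM}.
\begin{enumerate}
\item[(O1)] A definable subset of $\R$ is a finite union of points and intervals.
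\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] A definable function of $\delta\in(0,1)$ either vanishes for all small $\delta$, or is asymptotic to $b\delta^q$ as $\delta\to0$, with $b\ne0$ and $q\in\mathbb Q$.
\item[(O4)] If $f(s,\delta)$ is definable, the domain of $f(\cdot,\delta)$ splits into points and open intervals on each of which $f(\cdot,\delta)$ is $C^1$ and monotone. The number of pieces is bounded independently of $\delta$.
\end{enumerate}

\begin{lemma}\label{L:bertini}
Let $R>0$ and let $I\subset(0,\infty)$ be a compact interval. For all but finitely many $s\in I$ there is $H<\infty$ such that
\begin{equation}\label{bertini}
|\la\partial_sF_{s,z},\rho\ra|\le H\Big(|\la\Phi_s,\rho\ra|+\big\langle\,|F_{s,z}|+|\nabla F_{s,z}|\,,\,|\rho|\,\big\rangle\Big)
\end{equation}
for all unit vectors $z$ and all finitely supported signed measures $\rho$ on $B_R$.
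\end{lemma}
\begin{proof}
For fixed $s$ and $z$, the three integrals in \eqref{bertini} form a vector in $\R^{M+2}$. It is a nonnegative combination of the corresponding vectors for the signed atoms $\pm\delta_w$ of $\rho$. By Carath\'eodory's theorem for cones and by homogeneity, it is enough to treat $\rho=\sum_{i=1}^{M+2}\rho_i\delta_{w_i}$ with $|\rho_i|\le1$. Put
\[
D=\Big|\sum_i\rho_i\,\partial_sF_{s,z}(w_i)\Big|,\qquad G=\sum_i\rho_i\Phi_s(w_i),\qquad P=\sum_i|\rho_i|\big(|F_{s,z}(w_i)|+|\nabla F_{s,z}(w_i)|\big).
\]
Call $s\in I$ \emph{bad} if for every $\delta\in(0,1)$ there is a choice of $(z,\rho_i,w_i)$ with
\begin{equation}\label{bad}
|G|+P<\delta D .
\end{equation}
If $s$ is not bad, then \eqref{bertini} holds. The bad set is definable. Suppose that it is infinite. By (O1) it contains an interval, and by (O2) we can choose $z,\rho_i,w_i$ as definable functions of $(s,\delta)$ so that \eqref{bad} holds there. We now regard $D$, $G$ and $P$ as functions of $(s,\delta)$. Note that $D>0$.

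By (O3), for each $s$ in this interval there are an integer $n$, a set $\Lambda$ of indices, and rational numbers $q_0$ and $(q_i)_{i\in\Lambda}$ such that, for all $\delta<1/n$,
\begin{equation}\label{orders}
\frac{\delta^{q_0}}n\le D\le n\delta^{q_0},\qquad \frac{\delta^{q_i}}n\le|\rho_i|\le n\delta^{q_i}\quad(i\in\Lambda),\qquad \rho_i=0\quad(i\notin\Lambda).
\end{equation}
There are countably many choices of $(n,\Lambda,q)$, so one of them serves uncountably many $s$. The set of $s$ that it serves is definable, and so contains an interval $I'$ of positive length.

Let a dot denote the total derivative in $s$ at fixed $\delta$. By (O4), every definable $f$ satisfies $\int_{I'}|\dot f|\,ds\le K\sup_{I'}|f|$, with $K$ independent of $\delta$. Apply this to $\rho_i$ and to the coordinates of $w_i$ and $G$. With \eqref{bad} and \eqref{orders} we obtain, for $\delta<1/n$ and $i\in\Lambda$,
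\begin{equation}\label{variation}
\int_{I'}\Big(\frac{|\dot\rho_i|}{|\rho_i|}+|\dot w_i|\Big)ds\le K,\qquad \int_{I'}|\dot G|\,ds\le K\delta^{q_0+1},\qquad \sup_{I'}P\le K\delta^{q_0+1}.
\end{equation}
For all but finitely many $s\in I'$, the chain rule gives
\[
z\cdot\dot G=\sum_{i\in\Lambda}\Big(\rho_i\,z\cdot(\partial_s\Phi_s)(w_i)+\dot\rho_i\,F_{s,z}(w_i)+\rho_i\,\nabla F_{s,z}(w_i)\cdot\dot w_i\Big).
\]
Therefore
\[
D\le|\dot G|+P\sum_{i\in\Lambda}\Big(\frac{|\dot\rho_i|}{|\rho_i|}+|\dot w_i|\Big).
\]
Integrating over $I'$ and using \eqref{orders} and \eqref{variation}, we get $|I'|\,\delta^{q_0}/n\le K\delta^{q_0+1}$. This is false for small $\delta$, so the bad set is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:generic}]
Let $S$ be the union, over integers $R\ge2$, of the exceptional sets of Lemma \ref{L:bertini} with $I=[1/R,R]$. It is countable. For $s\notin S$, \eqref{heat} and \eqref{bertini} give Condition \ref{H}(i) on every ball.

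The function $\sigma_s$ is analytic, bounded and not constant, so it is not a polynomial. Hence at each point some derivative of order at least $M$ is nonzero. By compactness, on any bounded interval $\max_{M\le n\le p}|\sigma_s^{(n)}|$ is bounded away from zero for some $p$. This gives Condition \ref{H}(ii) on every ball, and (a) follows from Proposition \ref{P:main}.

For (b), let $T$ be a period of $\sigma_0$, and let $q$ be a common denominator of the coordinates of the inputs. Then $\Phi_s$ is periodic with respect to $qT\mathbb Z^d$. Moving the atoms of $\rho$ into a fundamental cell preserves the first two integrals in \eqref{bertini} and does not increase the third. So Condition \ref{H}(i) holds on $\R^d$. Part (ii) also extends to $\R^d$ by periodicity.
\end{proof}

\subsection{Explicit Activations}

\begin{proof}[Proof of Theorem \ref{T:explicit}]
Each listed activation solves an equation
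\[
\sigma''(t)=-\beta t\sigma'(t)-\kappa\sigma(t).
\]
The pair $(\beta,\kappa)$ is $(0,1)$ for $\sin$ and $\cos$, $(2,0)$ for $\erf$, $(1,0)$ for the Gaussian distribution function, and $(1,1)$ for $e^{-t^2/2}$. Let $\zeta_a=|x_a|^2z_a$. If $\beta=0$, or if the inputs have equal norms, then
\[
\Delta F_z(w)=-\beta|x_1|^2\,w\cdot\nabla F_z(w)-\kappa\,\zeta\cdot\Phi(w).
\]
Integrating against $\rho$ gives Condition \ref{H}(i) on $\R^d$.

The function $f=\sigma^{(M)}$ is not identically zero, and solves $f''=-\beta tf'-(\kappa+M\beta)f$. So $f^2+f'^2$ never vanishes, and its logarithmic derivative is at most $K(1+|t|)$ in absolute value. Hence $f^2+f'^2\ge e^{-K(1+t^2)}$. This is Condition \ref{H}(ii) on $\R^d$, with $p=M+1$.
\end{proof}

\section{Proof of Theorems \ref{T:lower} and \ref{T:exp}}\label{S:lower}

\subsection{A Trap that Survives the Sampling Noise}\label{S:trap}

\begin{proof}[Proof of Theorem \ref{T:lower}]
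Put $U_k^i=\sqrt NC_k^i$ and $V_k^i=W_k^i-w^*$, and let $|V_k|^2=\sum_i|V_k^i|^2$. With $a=a_k$, the updates \eqref{SGD} read
\[
U^i_{k+1}=U^i_k+\eta r_k\sigma(W_k^i\cdot x_a),\qquad V^i_{k+1}=V^i_k+\frac\eta Nr_kU^i_k\sigma'(W_k^i\cdot x_a)x_a,
\]
and $g_a(\theta_k)=\frac1N\sum_iU_k^i\sigma(W_k^i\cdot x_a)$. We condition on an initial point with
\begin{equation}\label{start}
|C_0^i-b^*/\sqrt N|\le N^{-1},\qquad |V_0^i|\le N^{-2}\qquad(i\le N).
\end{equation}
The event \eqref{start} has probability at least $(\gamma N^{-1-2d})^N$. It suffices to show that, from each such point, with probability at least $1/2$ training fails and $\sup_k|V_k|\le1$.

We compare $U_k^i$ with the scalar recursion
\[
b_0=b^*,\qquad b_{k+1}=b_k+\eta\phi_a(y_a-\phi_ab_k).
\]
When $\phi_a\ne0$, the new value is a convex combination of $b_k$ and $y_a/\phi_a$. Hence $|b_k|\le K$ for every sequence of samples. Let $e_k=b_k-b^*$. Since $\sum_a\phi_a(y_a-\phi_ab^*)=0$, there is $\gamma_2>0$ with
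\begin{equation}\label{edrift}
\E_ke_{k+1}^2\le(1-\gamma_2\eta)e_k^2+K\eta^2,\qquad |e_{k+1}^2-e_k^2|\le K\eta .
\end{equation}
Let $D_k^i=U_k^i-b_k$ and $\bar D_k=\frac1N\sum_iD_k^i$. For a small constant $\delta\in(0,1)$, let $\tau$ be the first $k$ at which $|V_k|>\delta$ or $\max_i|D_k^i|>\delta$. By \eqref{start}, $\tau\ge1$. For $k<\tau$, Taylor expansion at $w^*$, where $\sigma'(w^*\cdot x_a)=0$, gives
\begin{align}
D^i_{k+1}&=D^i_k-\eta\phi_a^2\bar D_k+O(\eta|V_k|^2),\label{Drec}\\
V^i_{k+1}&=V^i_k+\frac\eta N\Big(b_k(y_a-\phi_ab_k)\,\sigma''(w^*\cdot x_a)\,x_ax_a^\top V_k^i+O(\delta|V_k^i|)\Big).\label{Vrec}
\end{align}
The implied constants do not depend on $\delta$ or $N$. The matrix in \eqref{Vrec} has conditional mean $-Q+O(|e_k|)$. Let $\lambda_Q>0$ be the least eigenvalue of $Q$. For $\delta$ small and $N$ large, Young's inequality gives a constant $K_3$ such that, for $k<\tau$,
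\begin{equation}\label{Vdrift}
\E_k|V_{k+1}|^2\le\Big(1-\frac\eta N(\lambda_Q-K_3e_k^2)\Big)|V_k|^2,\qquad \big||V_{k+1}|^2-|V_k|^2\big|\le\frac{K\eta}N|V_k|^2 .
\end{equation}

The drift in \eqref{Vdrift} can have the wrong sign during excursions of $e_k$. To compensate, let $A=2K_3/\gamma_2$ and $\Gamma_k=|V_k|^2(1+Ae_k^2/N)$. For large $N$ the second factor lies in $[1,2]$. By \eqref{edrift} and \eqref{Vdrift}, for $k<\tau$,
\[
\E_k\Gamma_{k+1}-\Gamma_k\le\frac\eta N|V_k|^2\big(-\lambda_Q+2K_3e_k^2-\gamma_2Ae_k^2+K\eta\big)\le-\frac{\lambda_Q\eta}{2N}|V_k|^2 .
\]
Since $\Gamma_0=|V_0|^2\le N^{-3}$, it follows that $\E\sum_{k<\tau}|V_k|^2\le KN^2\Gamma_0\le K/N$. So, with probability at least $1/2$,
\begin{equation}\label{Vsum}
\sum_{k<\tau}|V_k|^2\le\frac KN .
\end{equation}

Suppose that \eqref{Vsum} holds and $\tau<\infty$. Then $|V_\tau|^2\le2|V_{\tau-1}|^2\le K/N$. By \eqref{Drec}, each of $|\bar D_k|$ and $|D_k^i-\bar D_k|$ grows by at most $K\eta|V_k|^2$ at step $k$. So $\max_i|D_\tau^i|\le3N^{-1/2}+KN^{-2}$. For large $N$ this contradicts the definition of $\tau$.

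On the event \eqref{Vsum} we therefore have $\tau=\infty$ and $V_k\to0$. The distance from $g(\theta_k)$ to the line $\R\phi$ then tends to zero, and so $\liminf_kL_k\ge|y-b^*\phi|^2/(2M)$. This is positive because $Q\ne0$.
\end{proof}

\subsection{The Exponential Bounds}\label{S:exp}

\begin{proof}[Proof of Theorem \ref{T:exp}]
(a) By \eqref{isolate}, $F_z$ is a nonzero analytic function whenever $z\ne0$. As $\mu_0$ has a density, $\lambda_0=\min_{|z|=1}\E F_z(W_0^1)^2$ is positive. The entries of $\frac1N\sum_i\Phi(W_0^i)\Phi(W_0^i)^\top$ and of $g(\theta_0)/\sqrt N$ are averages of bounded i.i.d.\ variables, and the latter are centered. By Hoeffding's inequality, outside an event of probability $e^{-\gamma N}$,
\[
\lambda(\theta_0)\ge\lambda_0/2\qquad\text{and}\qquad eL_0\le\gamma_*(\lambda_0/2)^3N .
\]
Apply Lemmas \ref{L:descent} and \ref{L:basin} with $u=1$ and $m=0$.

(b) Choose $\delta\in(0,1)$ so small that $\delta\max_a|x_a|\le1$ and that the set
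\[
\mathcal R=\{(c,w):\ |w|\le\delta,\quad\delta+|w|^2/\delta\le c\le3\delta\}
\]
has positive $\mu_0$-measure. Suppose that all units lie in $\mathcal R$ at step $k$. Then $0\le g_a\le K\sqrt N$ for every $a$. So $r_k<0$, and $\omega=\eta|r_k|/\sqrt N\le K/N$. With $t=w\cdot x_{a_k}\in[-1,1]$, a unit $(c,w)$ moves to
\[
c'=c-\omega(1-\cos t),\qquad w'=w-\omega c\,(\sin t)\,x_{a_k}.
\]
Since $0\le1-\cos t\le t^2/2$ and $t\sin t\ge\frac56t^2$, for large $N$ we have
\[
c-\omega t^2/2\le c'\le c,\qquad |w'|^2\le|w|^2-\omega ct^2\le|w|^2-\omega\delta t^2 .
\]
Thus $c$ and $|w|$ do not increase, and $c-|w|^2/\delta$ does not decrease. All units remain in $\mathcal R$. With probability $\mu_0(\mathcal R)^N$ they all start there. The outputs then stay nonnegative forever, while the labels are negative.
\end{proof}

\end{document}
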